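# Dependence between Groups of Random Variables Is Visible in Four Observations

Claude

*Autonomous unpublished manuscript*

Starting from Li's copula-based measure of the dependence of one group of random variables on another, we ask how many observations a rank formula must compare in order to detect every dependence. The answer is four, in every dimension. Two arbitrary random vectors are independent if and only if the coordinatewise rank patterns of four joint observations are independent, and three observations never suffice. This extends the theorem of Yanagimoto and of Král' and Pikhurko from two scalars to two vectors. We also prove that, beyond the scalar case, no single rank statistic of order four vanishes exactly under independence, while one of order six always does. Finally, we determine which versions of Li's measure characterize independence, and obtain one of the smallest possible order that also characterizes complete dependence and satisfies the data processing inequality.

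## 1. Introduction

Li (2015) proposed measuring the dependence of $Y=(Y_1,\dots,Y_m)$ on $X=(X_1,\dots,X_n)$ by the variance of $\mathbb P(Y\le y\mid X)$, averaged over a reference point $y$ drawn from the law of $Y$. For $m=1$ this is the measure of Dette, Siburg and Stoimenov (2013), Chatterjee (2021) and Azadkia and Chatterjee (2021). It compares only three observations of $Y$: two that share a value of $X$, and the reference point. For $m\ge2$ the same formula, which also underlies the index of Gamboa, Klein and Lagnoux (2018), can vanish under dependence. One remedy, going back to Blum, Kiefer and Rosenblatt (1961), takes each coordinate of the reference point from a separate observation. The number of observations compared then grows with the dimension. We ask whether this growth is necessary.

For two scalars the question is classical. Hoeffding (1948) used the ranks of five observations. Yanagimoto (1970) showed that Hoeffding's coefficient can miss singular dependence, and that the ranks of four observations always detect it. Král' and Pikhurko (2013) obtained the four-point theorem in the language of quasirandom permutations, and Bergsma and Dassios (2014) introduced a single coefficient $\tau^*$ of order four. For vectors, Weihs, Drton and Meinshausen (2018) gave a consistent rank coefficient of order $n+m+4$, an extension of Hoeffding's coefficient of order five, and two extensions of $\tau^*$ of order four. Coefficients built from distances, such as ball covariance (Pan et al., 2020), have bounded order but are not copula-based. Other nonsymmetric measures for vector responses are due to Deb, Ghosal and Sen (2020), Ansari and Fuchs (2022), and Huang, Li and Wang (2025). To our knowledge, no bound independent of the dimension was known for the number of observations whose coordinatewise ranks characterize independence of two arbitrary vectors.

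We show that the exact number is four, with no assumption on the laws. The result is stable: if the patterns are nearly independent, so are the vectors, with a polynomial bound. Unlike in the scalar case, several pattern probabilities must be used together. No single coefficient of order four works, even for bounded densities, so $\tau^*$ has no multivariate analogue. For nonsymmetric measures of Li's type, the smallest possible order is again four for every $m\ge2$.

The positive results rest on two ideas. First, a measure on $\mathbb R^d$ is determined by the boxes spanned by two of its own points, so two observations can supply the reference point. Second, an induction on the dimension lets one observation serve as two independent ones.

Section 2 sets out the conditions on dependence measures and defines their order. Section 3 studies boxes spanned by two points. Section 4 proves the four-point theorem, and Section 5 treats single coefficients. Section 6 constructs the nonsymmetric measures and an estimator. Section 7 gives further extensions, and Section 8 concludes.

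## 2. Conditions on dependence measures and their order

Adapting Rényi (1959) and Li (2015) to two groups, we ask the following of a measure $R(X,Y)$ of the dependence of $Y$ on $X$.

a) $R(X,Y)$ is defined whenever all components have continuous distribution functions, and $0\le R(X,Y)\le1$;

b) $R(X,Y)=0$ if and only if $X$ and $Y$ are independent;

c) $R(X,Y)=1$ if and only if $Y$ is almost surely a Borel function of $X$;

d) if $X^*$ and $Y$ are conditionally independent given $X$, then $R(X^*,Y)\le R(X,Y)$, with equality if and only if $X$ and $Y$ are conditionally independent given $X^*$;

e) $R(X,Y)$ is unchanged by permutations of $Y_1,\dots,Y_m$ and by strictly monotone transformations of each $Y_j$.

Condition d) is a strict data processing inequality. It implies self-equitability and invariance under bijections of $X$.

Superscripts index observations and subscripts index coordinates. For a set $S$ of coordinates, $z_S$ is the corresponding subvector. Inequalities between vectors are coordinatewise.

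DEFINITION 2.1. The *rank pattern* of $z^1,\dots,z^k\in\mathbb R^d$ is the array of all signs $\operatorname{sgn}(z_i^j-z_i^l)$. A *rank kernel of order $k$* is a real function of this array. Given independent copies $(X^1,Y^1),\dots,(X^k,Y^k)$ of $(X,Y)$, we write $\pi_k(X)$ and $\pi_k(Y)$ for the patterns of $X^1,\dots,X^k$ and of $Y^1,\dots,Y^k$.

DEFINITION 2.2. Divide $\{1,\dots,k\}$ into classes and draw an independent copy of $X$ for each class. Given these copies, draw $Y^1,\dots,Y^k$ independently, each from the conditional law of $Y$ given the copy of its class. A nonsymmetric measure has *order $k$* if it is determined by the laws of the rank patterns of $Y^1,\dots,Y^k$ under the various divisions.

Let $V=(F_{Y_1}(Y_1),\dots,F_{Y_m}(Y_m))$ have copula $C_V$. We identify a copula with its probability measure. Li's measure for groups is

$$\tau(X,Y)=6\int \operatorname{Var}\big(\mathbb P(V\le v\mid X)\big)\,dC_V(v). \tag{1}$$

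Expanding the variance shows that it has order three.

Throughout, $K$ and $\gamma$ are positive constants that depend only on the dimensions. They may change from line to line.

## 3. Basic properties of boxes spanned by two points

DEFINITION 3.1. A *box* in $\mathbb R^d$ is a product of $d$ intervals of any type. For $a,b\in\mathbb R^d$, we write $[a,b]$ for the smallest closed box containing $a$ and $b$. Its vertices $(a_S,b_{S^c})$ are the *crossovers* of $a$ and $b$. For probability measures $\mu$ and $\nu$, let $\|\mu-\nu\|=\sup_Q|\mu(Q)-\nu(Q)|$, the supremum being over boxes.

If $Q'\subset Q$ are boxes, then $Q\setminus Q'$ is a disjoint union of $2d$ boxes, some of which may be empty. To see this, classify a point by the first coordinate in which it leaves $Q'$ and by the side on which it leaves.

The next fact follows from the theorem of Erdős and Szekeres (1935). Covers of finite sets by boxes spanned by two of their points were studied by Bárány and Lehel (1987).

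PROPOSITION 3.2. There is a constant $c\in(0,1)$, depending only on $d$, such that $\mathbb E\,\mu([A,B])\ge c$ for every probability measure $\mu$ on $\mathbb R^d$, where $A,B$ are independent with law $\mu$.

Proof. Any sequence of $s^2+1$ real numbers has a weakly monotone subsequence of length $s+1$. Take $r=2^{2^{d-1}}+1$ points, order them by the first coordinate, and apply this fact to each of the other coordinates in turn. We obtain three points that are monotone in every coordinate, so one of them lies in the box spanned by the other two. For $r$ independent points with law $\mu$, a union bound over ordered triples gives the claim with $c=r^{-3}$. □

PROPOSITION 3.3. Let $\mu,A,B$ be as above. Let $\phi$ be a real function on boxes such that

(i) $\phi(Q)\le\mu(Q)$;

(ii) $\phi(Q)\le\sum_j\phi(Q_j)$ whenever $Q$ is a finite disjoint union of boxes $Q_j$;

(iii) $(a,b)\mapsto\phi([a,b])$ is Borel.

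Then, for every box $Q$,

$$\phi(Q)\le K\Delta^\gamma,\qquad\text{where }\Delta=\mathbb E\max\{\phi([A,B]),0\}. \tag{2}$$

Proof. Choose $\kappa\in(0,1)$ so small that $\theta=(2d)^\kappa(1-c)^{1-\kappa}<1$. Put

$$M=\sup_{\mu(Q)>0}\frac{\phi(Q)}{\mu(Q)^{1-\kappa}}\le1 .$$

If $M\le0$, then $\phi\le0$ and there is nothing to prove. Otherwise $\phi(Q)\le M\mu(Q)^{1-\kappa}\le M$ for all boxes, so it suffices to bound $M$.

Choose a box $Q$ of mass $w>0$ with $\phi(Q)\ge\frac{1+\theta}{2}Mw^{1-\kappa}$. By (i), $w^\kappa\ge M/2$. Let $A',B'$ be independent with law $\mu(\cdot\mid Q)$. Then $[A',B']\subset Q$, and the rest of $Q$ splits into $2d$ boxes. By (ii) and concavity,

$$\phi(Q)\le\phi([A',B'])+M(2d)^\kappa\big(w-\mu([A',B'])\big)^{1-\kappa}. \tag{3}$$

The first term has expectation at most $\Delta/w^2$. Proposition 3.2, applied to $\mu(\cdot\mid Q)$, gives $\mathbb E\,\mu([A',B'])\ge cw$. By Jensen's inequality, the second term therefore has expectation at most $\theta Mw^{1-\kappa}$. Hence

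$$\Delta\ge\tfrac{1-\theta}{2}\,Mw^{3-\kappa}\ge(1-\theta)(M/2)^{3/\kappa}. \qquad\square$$

PROPOSITION 3.4. Let $\mu,\nu$ be probability measures on $\mathbb R^d$, and let $A,B$ be independent with law $\mu$. Then

$$\|\mu-\nu\|\le K\big(\mathbb E\,|\mu([A,B])-\nu([A,B])|\big)^\gamma. \tag{4}$$

If $\mu$ and $\nu$ are copulas and $G$ is the difference of their distribution functions, then

$$\|\mu-\nu\|\le K\Big(\max_S\mathbb E\,|G(A_S,B_{S^c})|\Big)^\gamma. \tag{5}$$

Proof. Proposition 3.3 with $\phi=\mu-\nu$ bounds $\phi(Q)$ from above. Since $\phi(\mathbb R^d)=0$, the number $-\phi(Q)$ is the sum of $\phi$ over the $2d$ boxes that make up the complement of $Q$. This gives (4). For copulas, the faces of a box carry no mass, so $\phi([a,b])$ is a signed sum of the values of $G$ at the $2^d$ crossovers of $a$ and $b$. This gives (5). □

## 4. A four-point characterization of independence

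Let $P$ be the law of $(X,Y)$, and let $P_0$ be the product of the laws of $X$ and $Y$. Put $D(X,Y)=\|P-P_0\|$, which vanishes exactly under independence. Put

$$\delta(X,Y)=\sup_E\big|P^{\otimes4}(E)-P_0^{\otimes4}(E)\big|, \tag{6}$$

where $E$ runs over the events determined by $\pi_4(X)$ and $\pi_4(Y)$. Thus $\delta$ is the total variation distance between the joint law of the two patterns and the product of their laws.

THEOREM 4.1. For arbitrary random vectors $X\in\mathbb R^n$ and $Y\in\mathbb R^m$,

$$D(X,Y)\le K\,\delta(X,Y)^\gamma. \tag{7}$$

In particular, $X$ and $Y$ are independent if and only if $\pi_4(X)$ and $\pi_4(Y)$ are independent. There are no dimensions $n,m\ge1$ in which four can be replaced by three.

Proof. *Step 1: reduction to copulas.* Let $F_i$ be the distribution function of $X_i$, and put

$$U_i=F_i(X_i-)+\zeta_i\big(F_i(X_i)-F_i(X_i-)\big).$$

Define $V_j$ from $Y_j$ in the same way. All the auxiliary variables $\zeta$ are uniform on $(0,1)$ and independent of each other and of $(X,Y)$. Then $U_i$ is uniform and $X_i=F_i^{-1}(U_i)$ almost surely (Rüschendorf, 2009), and likewise for $V_j$. Hence $D(X,Y)\le D(U,V)$.

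The patterns of $U$ and $V$ arise from those of $X$ and $Y$ by breaking ties with independent randomness. Hence $\delta(U,V)\le\delta(X,Y)$, and it suffices to treat $Z=(U,V)$.

Let $C$ be the copula of $Z$. Put $C_0=C_U\otimes C_V$, $G=C-C_0$, $\delta=\delta(U,V)$ and $d=n+m$. We use induction on $d$. Let $\eta$ be the largest of the numbers $D(U_S,V)$ and $D(U,V_T)$ over nonempty proper subsets $S$ and $T$, with $\eta=0$ if $n=m=1$. The pattern of a subvector is a function of the full pattern, so the induction hypothesis gives

$$\eta\le K\delta^\gamma. \tag{8}$$

Call a measure

$$\rho=C_{U_S}\otimes C_{U_{S^c}}\otimes C_{V_T}\otimes C_{V_{T^c}} \tag{9}$$

*admissible* if $S$ is a nonempty proper subset when $n\ge2$, and $S=\{1\}$ when $n=1$, with the same rule for $T$. Empty factors are omitted. Steps 2 and 3 show that every admissible $\rho$ satisfies

$$\int G^2\,d\rho\le3\delta+8\eta. \tag{10}$$

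*Step 2: the case $n=m=1$.* Here $\rho$ is Lebesgue measure, and the argument is the known one (Yanagimoto, 1970; Král' and Pikhurko, 2013). We have

$$\int u^2v^2\,dC=\tfrac19+4\int uv\,G\,d\rho,\qquad \int C^2d\rho=\tfrac19+2\int uv\,G\,d\rho+\int G^2d\rho .$$

The first identity follows from $\mathbb P(U>u,V>v)=(1-u)(1-v)+G(u,v)$. Together they give

$$\int G^2dC+2\int G^2d\rho=\Big(\int C^2dC-\tfrac19\Big)-2\Big(\int uv\,C\,dC-\tfrac19\Big)+2\Big(\int C^2d\rho-\tfrac19\Big). \tag{11}$$

The three integrals on the right are the probabilities of the events

$$\{Z^1,Z^2\le Z^3\},\qquad\{Z^1\le Z^4,\ U^2\le U^4,\ V^3\le V^4\},\qquad\{Z^1,Z^2\le(U^3,V^4)\}.$$

Each is a pattern event with probability $1/9$ under independence. So the right side of (11) is at most $5\delta$, and (10) follows.

*Step 3: the case $\max(n,m)\ge2$.* By symmetry, assume $n\ge2$. We use the following replacement rule. Suppose an event is an intersection of comparisons between like coordinates of independent observations. Suppose it involves only a proper subset of the $U$-coordinates of $Z^k$, or only a proper subset of its $V$-coordinates. With the other observations fixed, the event is a box in those coordinates of $Z^k$ that it involves. Changing the law of $Z^k$ from $C$ to $C_0$ therefore changes its probability by at most $\eta$.

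Fix an admissible $\rho$, and consider the two pattern events

$$E_2=\{Z^1\le W,\ Z^2\le W\},\qquad W=(U^3_S,\,U^4_{S^c},\,V^3_T,\,V^4_{T^c}), \tag{12}$$

$$E_1=\{Z^1\le W',\ (U^4,V^3)\le W'\},\qquad W'=(U^2_S,\,U^3_{S^c},\,V^2_T,\,V^4_{T^c}). \tag{13}$$

In $E_2$, the rule applies to $Z^3$ and $Z^4$. After both replacements $W$ has law $\rho$, so

$$\Big|\mathbb P(E_2)-\int C^2d\rho\Big|\le2\eta .$$

In $E_1$, observation 2 enters through $(U_S,V_T)$, observation 3 through $(U_{S^c},V)$, and observation 4 through $(U,V_{T^c})$. The sets $S$, $S^c$ and $T^c$ are proper subsets, so the rule applies to all three. After the replacements, $Z^1$, $W'$ and $(U^4,V^3)$ are independent, with laws $C$, $\rho$ and $C_0$. Hence

$$\Big|\mathbb P(E_1)-\int C\,C_0\,d\rho\Big|\le3\eta .$$

Under $C_0^{\otimes4}$, both events have probability $\int C_0^2\,d\rho$. Therefore

$$\int G^2d\rho=\int(C^2-C_0^2)\,d\rho-2\int(CC_0-C_0^2)\,d\rho\le(\delta+2\eta)+2(\delta+3\eta),$$

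which is (10).

*Step 4: from reference points to all boxes.* Let $\varepsilon=\min(1,3\delta+8\eta)$, and let $A,B$ be independent with law $C_0$. The law $\lambda$ of any crossover of $A$ and $B$ has the form (9), with arbitrary subsets $S$ and $T$. Keep each of these subsets if it is nonempty and proper, and otherwise replace it by an admissible one. This gives an admissible $\rho$ with at most four factors, each of which is a marginal of $\lambda$. Consequently $\rho(Q)\ge\lambda(Q)^4$ for every box $Q$.

Divide $[0,1]^d$ into $L^d$ equal cubes. For each cube $Q$ put $g_Q=\inf_Q|G|\le1$. By (10),

$$\big(g_Q\lambda(Q)\big)^4\le g_Q^2\,\rho(Q)\le\varepsilon.$$

The function $G$ is 1-Lipschitz in each coordinate, so

$$\int|G|\,d\lambda\le L^d\varepsilon^{1/4}+d/L. \tag{14}$$

Take $L=\lceil\varepsilon^{-1/(4d+4)}\rceil$, or let $L\to\infty$ if $\varepsilon=0$. The right side is then at most $(2^d+d)\varepsilon^{1/(4d+4)}$. Now (5) gives $D(U,V)\le K\varepsilon^\gamma$, and (8) completes the induction.

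*Step 5: sharpness.* Král' and Pikhurko (2013) exhibit a bivariate copula, different from the independence copula, under which the six permutations formed by three observations are equally likely. For this copula $\pi_3(X)$ and $\pi_3(Y)$ are independent. Appending independent uniform coordinates gives an example in every dimension. □

Theorem 4.1 reduces the independence problem to a fixed finite contingency table. A sample of size $N$ yields $\lfloor N/4\rfloor$ independent pairs of patterns, from which $\delta$ can be estimated with error of order $N^{-1/2}$, uniformly over all laws. In fixed dimensions, dependence with $D\ge t$ is thus detected from a number of observations that is polynomial in $1/t$.

## 5. Coefficients given by a single rank kernel

For $n=m=1$, the right side of (11) is the expectation of one rank kernel of order four, and it vanishes only under independence. It is a multiple of $\tau^*$ (see Drton, Han and Shi, 2020). The proof of Theorem 4.1 combines many kernels by induction. We now show that they cannot be merged into one.

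Let $\mathcal D$ be the class of laws on $\mathbb R^{n+m}$ with a bounded density of compact support. For a rank kernel $h$ of order four, write $\Psi(P)=\int h\,dP^{\otimes4}$.

THEOREM 5.1. Let $\max(n,m)\ge2$. There is no rank kernel of order four such that, for $P\in\mathcal D$, the equality $\Psi(P)=0$ holds exactly when $X$ and $Y$ are independent.

Proof. Suppose that such an $h$ exists. By symmetry, and by appending independent uniform coordinates and averaging $h$ over them, we may assume $n=1$ and $m=2$. We may also assume that $h$ is symmetric in the four observations.

*Step 1: constant sign.* Suppose $\Psi(P)<0<\Psi(P')$. Translate $P'$ so that its $X$-support and $Y$-support are disjoint from those of $P$. This does not change $\Psi(P')$. Every mixture of $P$ and $P'$ is now dependent, but $\Psi$ vanishes at one of them by continuity. This is a contradiction, so we may assume $\Psi\ge0$ on $\mathcal D$.

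*Step 2: the second variation.* Let $\ell(x)=6x^2-6x+1$ on $[0,1]$. Then $|\ell|\le1$ and $\int\ell=\int x\ell=0$. Define a rank kernel on $\mathbb R^2$ by

$$g(y^1,y^2;y^3,y^4)=\int_{[0,1]^4}h\big((x^1,y^1),\dots,(x^4,y^4)\big)\,\ell(x^1)\ell(x^2)\,dx. \tag{15}$$

It is symmetric in its first two arguments and in its last two. When functions appear as arguments of $g$, we integrate against them.

Let $q$ be a bounded probability density of compact support on $\mathbb R^2$, and let $|\sigma|$ be at most a multiple of $q$. For small $|t|$, let $P_t\in\mathcal D$ have density $q(y)+t\,\ell(x)\sigma(y)$ on $[0,1]\times\mathbb R^2$. Then

$$\Psi(P_t)=c_1t+6\,g(\sigma,\sigma;q,q)\,t^2+c_3t^3. \tag{16}$$

There is no quartic term, because each ordering of $x^1,\dots,x^4$ receives weight $(\int\ell)^4/24=0$. Since $\Psi\ge0$, we have $c_1=0$ and

$$g(\sigma,\sigma;q,q)\ge0. \tag{17}$$

If equality holds in (17), then also $c_3=0$, and $\Psi(P_t)$ vanishes identically. It therefore suffices to prove equality for $q=1$ and $\sigma(y)=\ell(y_1)\ell(y_2)$ on the unit square, since $P_t$ is then dependent for $t\ne0$. By homogeneity, $q$ need not be normalized in what follows.

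*Step 3: a linear relation.* For $\sigma=q$ the law $P_t$ is a product, so $g(q,q;q,q)=0$. By (17) and the Cauchy–Schwarz inequality, $g(\sigma,q;q,q)=0$ for all $\sigma$ as above.

Fix four points $y^1,\dots,y^4$ without ties. Write $g_{ij}$ for the value of $g$ with $y^i,y^j$ in the first two places and the other two points in the last two. Let $q_j$ be the uniform density on a small square around $y^j$. Take $q=\sum_js_jq_j$ with $s_j>0$, and $\sigma=q_1$. The coefficient of $s_2s_3s_4$ in $g(\sigma,q;q,q)$ must vanish, so $g_{12}+g_{13}+g_{14}=0$.

In the same way $\sum_{j\ne i}g_{ij}=0$ for every $i$. Adding these relations for $i=1,2$ and subtracting those for $i=3,4$ gives $g_{12}=g_{34}$. Similarly $g_{13}=g_{24}$ and $g_{14}=g_{23}$. Thus

$$\mathbf g=(g_{12},g_{13},g_{14})$$

is a vector indexed by the three pairings of $\{1,2,3,4\}$, and its entries sum to zero.

*Step 4: adjacent exchanges.* We claim that $g_{ij}$ does not change when $y^i$ and $y^j$ are adjacent in one coordinate and exchange places in that coordinate.

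Consider $i=1$, $j=2$ and the first coordinate. The two patterns are the two resolutions of a configuration with $y^1=(u,v_1)$, $y^2=(u,v_2)$ and no other ties. Put $q_0=s_3q_3+s_4q_4$. Apply (17) with $q=q_0+\varepsilon|\sigma|$ and let $\varepsilon\to0$. This gives $g(\sigma,\sigma;q_0,q_0)\ge0$ for every bounded $\sigma$ of compact support. Choose

$$\sigma(y)=\alpha_1(y_1)\beta_1(y_2)+\alpha_2(y_1)\beta_2(y_2).$$

Here $\beta_k$ is the uniform density on a small interval around $v_k$, and $\alpha_1,\alpha_2$ are supported on a small interval around $u$ and have integral zero.

The two diagonal terms of the quadratic form vanish, because $\iint_{s<s'}\alpha_k(s)\alpha_k(s')=\frac12(\int\alpha_k)^2=0$. The cross terms equal

$$2(\Gamma^<-\Gamma^>)\iint_{s<s'}\alpha_1(s)\alpha_2(s')\,ds\,ds',$$

where $\Gamma^<$ and $\Gamma^>$ are the values of $g(y^1,y^2;q_0,q_0)$ under the two resolutions. The double integral can have either sign, as one sees by taking a period of a cosine and of plus or minus a sine. Hence $\Gamma^<=\Gamma^>$ for all $s_3,s_4>0$. Comparing the coefficients of $s_3s_4$ proves the claim.

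*Step 5: conclusion.* Regard $\mathbf g$ as a function $\mathbf g(o,o')$ of the orderings of the four points in the two coordinates. For a pairing $p$, let $\Lambda_p\subset\mathbb R^3$ be the line of vectors with sum zero and with $p$-entry zero. These three lines are distinct. By Steps 3 and 4, an adjacent exchange of a pair belonging to $p$, in either coordinate, changes $\mathbf g$ by an element of $\Lambda_p$.

Let $o$ and $\tilde o$ differ by such an exchange, and put

$$\mathbf e(o')=\mathbf g(o,o')-\mathbf g(\tilde o,o')\in\Lambda_p .$$

An adjacent exchange in $o'$ of a pair from another pairing $p'$ changes $\mathbf e$ by an element of $\Lambda_p\cap\Lambda_{p'}=\{0\}$. Any two orderings are connected by adjacent exchanges of pairs on which they disagree. Hence $\mathbf e(o')$ depends only on how $o'$ orders the two pairs of $p$.

Let $\Theta$ be the signed measure on orderings induced by $\ell(s^1)\ell(s^2)\,ds$ on $[0,1]^4$. It gives mass zero to every event that prescribes the order within both pairs of one pairing. For the pairing $12|34$ this follows from $\int\ell=0$. For the other two it follows from $\int s\ell=\int(1-s)\ell=0$. Therefore $\sum_{o'}\Theta(o')\mathbf e(o')=0$.

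It follows that $\sum_{o'}\Theta(o')\mathbf g(o,o')$ does not depend on $o$. Since $\Theta$ has total mass zero,

$$g(\ell\otimes\ell,\ell\otimes\ell;1,1)=\sum_{o,o'}\Theta(o)\Theta(o')\,g_{12}(o,o')=0 .$$

By Step 2, this is a contradiction. □

The proof identifies a common blind spot. Every nonnegative rank coefficient of order four that vanishes under independence of $U$ and $(V_1,V_2)$ also vanishes at the copula density

$$1+\ell(u)\ell(v_1)\ell(v_2). \tag{18}$$

Theorem 5.1 applies in particular to the two extensions of $\tau^*$ in Weihs, Drton and Meinshausen (2018).

Two more observations remove the obstruction. The following coefficient is modelled on ball covariance (Pan et al., 2020), with boxes in place of balls.

PROPOSITION 5.2. Let $a_k=\mathbf 1\{X^k\in[X^5,X^6]\}$ and $b_k=\mathbf 1\{Y^k\in[Y^5,Y^6]\}$. For arbitrary random vectors, the coefficient

$$\beta(X,Y)=\tfrac14\,\mathbb E\big[(a_1-a_2)(b_1-b_2)(a_3-a_4)(b_3-b_4)\big] \tag{19}$$

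is nonnegative, and it vanishes if and only if $X$ and $Y$ are independent. Moreover, $D(X,Y)\le K\beta(X,Y)^\gamma$.

Proof. Let $Q$ be the box spanned by $(X^5,Y^5)$ and $(X^6,Y^6)$. Conditioning on these two observations gives $\beta=\mathbb E\,(P(Q)-P_0(Q))^2$. Apply (4) with $\mu=P$ and $\nu=P_0$, and then the Cauchy–Schwarz inequality. □

## 6. A new class of nonsymmetric dependence measures

We return to (1), and assume that all marginal distribution functions are continuous. Let $w$ be a probability distribution on the partitions of $\{1,\dots,m\}$. Form a reference point $W$ by drawing a partition from $w$ and filling each block from a separate independent copy of $V$. Let $\rho_w$ be the law of $W$. The partition with one block gives Li's choice $C_V$, and the partition into singletons gives the product of the marginals.

Say that $W$ *separates* $v$ and $v'$ if $W_j$ lies between $v_j$ and $v_j'$ for some $j$. Let $V,V'$ be conditionally independent and identically distributed given $X$. Let $V''$ be an independent copy of $V$, and let $W$ be independent of all of these. Define

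$$\tau_w(X,Y)=1-\frac{\mathbb P(W\text{ separates }V\text{ and }V')}{\mathbb P(W\text{ separates }V\text{ and }V'')}. \tag{20}$$

The denominator lies in $[1/3,1]$, because the first coordinate alone separates with probability $1/3$.

Let $O_s(v)$, for $s\in\{\pm1\}^m$, be the orthants with corner $v$. For a σ-field $\mathcal F$, put

$$\Sigma(\mathcal F)=\sum_s\int\operatorname{Var}\big(\mathbb P(V\in O_s(v)\mid\mathcal F)\big)\,d\rho_w(v). \tag{21}$$

Almost surely, two points are not separated by $W$ exactly when they lie in the same orthant at $W$. Hence $\tau_w=\Sigma(\sigma(X))/\Sigma(\sigma(V))$. Thus $\tau_w$ is Li's construction, summed over all orthants and normalized. For $m=1$ it equals (1).

DEFINITION 6.1. The distribution $w$ is *complete* if, for every $S\subset\{1,\dots,m\}$, some partition of positive weight has each of its blocks inside $S$ or inside $S^c$.

THEOREM 6.2. The measure $\tau_w$ satisfies condition b) if and only if $w$ is complete. In that case it satisfies a)–d). It also satisfies e) if $w$ is invariant under permutations.

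Proof. Suppose that $w$ is complete. For $\mathcal F\subset\mathcal G$, we have

$$\Sigma(\mathcal G)-\Sigma(\mathcal F)=\sum_s\int\mathbb E\big(\mathbb P(V\in O_s(v)\mid\mathcal G)-\mathbb P(V\in O_s(v)\mid\mathcal F)\big)^2d\rho_w(v)\ge0. \tag{22}$$

We claim that equality holds only if $V$ has the same conditional law given $\mathcal F$ and given $\mathcal G$. Put

$$\phi(Q)=\tfrac12\,\mathbb E\,\big|\mathbb P(V\in Q\mid\mathcal G)-\mathbb P(V\in Q\mid\mathcal F)\big| .$$

This function satisfies the hypotheses of Proposition 3.3 with $\mu=C_V$. It is continuous in the endpoints of $Q$, because $V$ has uniform marginals.

If (22) is zero, then $\phi$ vanishes on the lower orthant at every point of the support of $\rho_w$. By completeness, this support contains every crossover of two points $a,b$ in the support of $C_V$. Inclusion–exclusion gives $\phi([a,b])=0$. Proposition 3.3 then shows that $\phi$ vanishes on all boxes, which proves the claim.

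Now take $\mathcal F$ trivial and $\mathcal G=\sigma(X)$ to obtain b). Take $\mathcal F=\sigma(X)$ and $\mathcal G=\sigma(X,V)$ to obtain a) and c). Take $\mathcal F=\sigma(X^*)$ and $\mathcal G=\sigma(X^*,X)$ to obtain d), noting that $\Sigma(\mathcal G)=\Sigma(\sigma(X))$ in that case. Condition e) is visible in (20).

Conversely, suppose that $w$ is not complete. Then there is a nonempty proper subset $S$ such that every partition of positive weight has a block meeting both $S$ and $S^c$. Let $T,\zeta$ be uniform on $(0,1)$, and let $\epsilon_1,\dots,\epsilon_m$ be fair signs, all independent. Put

$$r_j=\begin{cases}T,&j\in S,\\1-T,&j\notin S,\end{cases}\qquad Y_j=\epsilon_jr_j,\qquad\chi=\prod_j\epsilon_j,\qquad X=\chi\zeta. \tag{23}$$

All marginals are continuous. The variables $X$ and $Y$ are dependent, because $\operatorname{sgn}X$ is a function of $Y$. Given $X$, the law of $Y$ has density $1+\chi\operatorname{sgn}X$ with respect to its unconditional law. Averaging over the signs gives

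$$\mathbb P(Y\le y\mid X)-\mathbb P(Y\le y)=(-\tfrac12)^m\,\operatorname{sgn}(X)\,\mathbb P\big(r_j>|y_j|\text{ for all }j\big). \tag{24}$$

A reference point $y$, written on the scale of $Y$, takes some $i\in S$ and some $j\notin S$ from the same copy. Then $|y_i|+|y_j|=1=r_i+r_j$, so (24) is zero. The other orthants are obtained by changing signs. Hence $\tau_w=0$. □

The same example makes (1) vanish for every $m\ge2$. On the other hand, a complete $w$ needs only two copies of $V$. Take each coordinate of $W$ from the first or the second copy by an independent fair coin, and call the resulting measure $\tau_\times$. It satisfies a)–e) and has order four. This order cannot be lowered.

PROPOSITION 6.3. For $m\ge2$, no measure of order three satisfies condition b).

Proof. Use (23) with any nonempty proper $S$. Under any division into classes, the joint density of $Y^1,Y^2,Y^3$ with respect to three independent copies is $1+\sum\chi^k\chi^l$, where the sum runs over the pairs $k<l$ in a common class.

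Fix such a pair, take three independent copies, and condition on $T^1,T^2,T^3$. The copy with the smallest $T$ can change a sign $\epsilon_i$ with $i\in S$ without changing the pattern, since it has the smallest absolute value in that coordinate. The copy with the largest $T$ can likewise change a sign $\epsilon_j$ with $j\notin S$. These are two different copies, so one of them is $k$ or $l$. Hence $\chi^k\chi^l$ has conditional mean zero given the pattern.

All pattern laws in Definition 2.2 are therefore the same as for an independent pair with the same marginal laws. □

The measure $\tau_\times$ can be estimated by the nearest neighbour method of Azadkia and Chatterjee (2021), without derivatives of the copula. Averaging over the coins replaces the indicator of separation by

$$\psi(y,y';a,b)=1-\prod_{j=1}^m\frac{\mathbf 1\{a_j\notin[y_j,y'_j]\}+\mathbf 1\{b_j\notin[y_j,y'_j]\}}{2}, \tag{25}$$

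which takes $O(m)$ operations to evaluate. Given $N$ independent observations, read the indices modulo $N$. Let $i^*$ index the nearest neighbour of $X^i$ among the $X^l$ with $l\notin\{i,i+1,i+2\}$, with ties broken by index.

PROPOSITION 6.4. Almost surely, as $N\to\infty$,

$$1-\frac{\sum_i\psi(Y^i,Y^{i^*};Y^{i+1},Y^{i+2})}{\sum_i\psi(Y^i,Y^{i+3};Y^{i+1},Y^{i+2})}\longrightarrow\tau_\times(X,Y). \tag{26}$$

Proof. The terms of the lower sum have mean equal to the denominator in (20). In the upper sum, $(Y^{i+1},Y^{i+2})$ is independent of $(Y^i,Y^{i^*})$. Stone's lemma states that $\mathbb E|f(X^i)-f(X^{i^*})|\to0$ for every bounded Borel $f$ (Devroye, Györfi and Lugosi, 1996, Lemma 5.4). Apply it to $f(x)=\mathbb P(V\in O_s(v)\mid X=x)$, and integrate over $v$. The mean of each term then converges to the numerator in (20).

The points $X^i$ are almost surely distinct. Cover $\mathbb R^n$ by finitely many cones with apex $X^j$ and angular diameter less than $\pi/3$. Each cone contains at most three points $X^i$ with $i^*=j$. Indeed, the farthest of four such points would be strictly closer to the other three than to $X^j$, and only two indices are excluded from its search.

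Changing one observation thus changes a bounded number of terms in either sum. McDiarmid's bounded differences inequality and the Borel–Cantelli lemma complete the proof. □

## 7. Further extensions

Theorem 4.1 extends to any number of groups, of any size.

PROPOSITION 7.1. Finitely many families of real random variables, each finite or infinite, are mutually independent if and only if their four-point rank patterns are mutually independent. In particular, a $d$-dimensional copula is the independence copula if and only if all $24^d$ patterns of four observations are equally likely.

Proof. It suffices to consider finite subfamilies. Apply Theorem 4.1 to each of them and the union of the preceding ones. □

The same induction gives a multivariate form of the two-sample criterion of Lehmann (1951).

PROPOSITION 7.2. Let $\mu,\nu$ be laws on $\mathbb R^m$ with continuous marginals. Let $Y^1,Y^2\sim\mu$ and $Y^3,Y^4\sim\nu$ be independent. Then $\mu=\nu$ if and only if the law of the rank pattern of these four points is invariant under relabelling.

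Proof. Only sufficiency needs proof. For $m=1$, invariance implies that the event that $Y^1,Y^2$ lie both below or both above $Y^3,Y^4$ has probability $1/3$. Lehmann showed that this forces $\mu=\nu$.

Let $m\ge2$. By induction all proper marginals agree, so we may assume that $\mu$ and $\nu$ are copulas, with distribution functions $F$ and $H$. Fix a nonempty proper subset $S$ and put $\rho=\mu_S\otimes\mu_{S^c}$. For any labelling $i,j,k,l$ of the four points, $(Y^k_S,Y^l_{S^c})$ has law $\rho$. The events $\{Y^i,Y^j\le(Y^k_S,Y^l_{S^c})\}$ all have the same probability, so

$$\int F^2d\rho=\int FH\,d\rho=\int H^2d\rho .$$

Thus $F=H$ on the support of $\rho$. As $S$ varies, these supports contain all crossovers of points in the support of $\mu$, including the points themselves. Now (5) gives $\mu=\nu$. □

## 8. Conclusion

The coordinatewise ranks of four observations characterize independence between two groups of random variables, for all laws and in all dimensions, and three observations do not. One coefficient of order four suffices only for two scalars, whereas one coefficient of order six always suffices. Li's measure for groups becomes valid when its reference point is assembled from two observations. The resulting measure satisfies a)–e), has the smallest possible order, and has a strongly consistent estimator.

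Two questions remain open. We do not know whether a single rank kernel of order five can characterize independence in all dimensions. Also, the exponents $\gamma$ obtained here inherit the doubly exponential constant of Proposition 3.2, and we do not know their true dependence on the dimension.
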